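# Necessary and Sufficient Optimality Conditions in Tame Paraconvex Set-valued Optimization via Weighted Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dubovitskii–Milyutin method approximates the objective and each constraint separately and then intersects the approximations. We show that this test characterizes essential minimizers of order $q$, provided that the approximations are taken along a suitable anisotropic dilation. The spaces are finite-dimensional. Near the reference point, the profile maps of the data have closed graphs and nonempty values, are paraconvex of order $q$, and are tame (for instance semialgebraic) up to terms of higher order. For $q=2$ this covers $C^2$ problems over arbitrary closed convex semialgebraic cones. For convex data every $q\ge1$ is allowed. No constraint qualification, solid cone or second-order regularity is required. We obtain an exact product rule for derivatives, multiplier rules without a gap, and an exact curvature term for every closed convex tame set. Examples show that $\dim X$ different scales can be needed, and that neither paraconvexity nor tameness can be omitted.

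**Keywords.** Set-valued optimization, Dubovitskii–Milyutin approach, asymptotic derivatives, weighted tangent cones, multiplier rules, paraconvex maps, o-minimal structures.

**Mathematics Subject Classification:** 90C46, 90C29, 49J53.

## 1 Introduction

Let $X,Y_0,\dots,Y_m$ be Euclidean spaces with $n=\dim X\ge1$. Let $C\subset Y_0$ be a nontrivial pointed closed convex cone, and let $D_i\subset Y_i$ be closed convex cones. Given $F:X\rightrightarrows Y_0$ and $G_i:X\rightrightarrows Y_i$, we consider

$$(P)\qquad \text{minimize } F(x)\quad\text{subject to}\quad G_i(x)\cap(-D_i)\ne\emptyset,\quad i=1,\dots,m.$$

The cones may have empty interior. Thus $D_i=\{0\}$ gives an equality constraint, and with $G_i(x)=x-Q$ it gives the constraint $x\in Q$.

The method of Dubovitskii and Milyutin [8] treats each ingredient of such a problem on its own. Khan and Tammer [12] carried it to second order for set-valued maps, using the asymptotic cones of Penot [17] and of Cambini, Martein and Vlach [4]. They proved necessary conditions for solid cones and asymptotically derivable data. They left open higher-order sufficient conditions, equality constraints and non-solid constraint cones. Behind these problems lies a basic question: can separately computed approximations give a condition that is both necessary and sufficient?

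At second order, this is known under regularity assumptions. The curvature term of Kawasaki [11] and Cominetti [6] is exact for second-order regular sets [2] and for parabolically derivable, parabolically regular sets [15]. For general sets, the necessary and the sufficient conditions use different objects [1, 16]. There are also exact conditions based on a limit of the combined data [5, 9, 22], but these give up the separate treatment.

The difficulty lies in the scales between $t$ and $t^2$. The asymptotic cone merges all of them, and under asymptotic derivability it is a first-order object (Remark 2.1). We keep these scales apart by replacing the dilation $w\mapsto tw$ with $w\mapsto t^Aw$, where $A$ is self-adjoint. For tame data that are paraconvex of order $q$ (Definition 2.3), we prove the following.

1. The residual of $(P)$ grows with order $q$ if and only if, for some $A$ with spectrum in $[1,q]$, the zero sets of the separate weighted derivatives meet only at the origin (Theorem 4.3).
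2. For a suitable $A$, a strict multiplier inequality characterizes this growth, and its non-strict form is necessary for local minimality (Theorems 5.1 and 5.2).
3. Closed convex tame sets meet in a single point exactly when some weighted tangent cones at that point do. Their order of separation is the least condition number of such a weight (Corollary 5.1).
4. For $C^2$ maps and any closed convex tame constraint set, quadratic growth of the residual is characterized by a weighted curvature term (Theorem 6.1).

The underlying fact is that a suitable dilation always creates an interior point, which takes the place of a constraint qualification.

The closest precedent we know is Schulz's theorem [21] that a smooth convex function of finite type has a nondegenerate mixed homogeneous principal part. Lemma 3.1 also uses a flag of vanishing orders, but on linear functionals and without smoothness. Certification by a one-parameter group is modelled on the Hilbert–Mumford criterion [13]. Upper bounds for orders of separation of convex sets appear, for example, in [3]; Corollary 5.1 describes the exact order.

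Section 2 introduces weighted derivatives, and Section 3 constructs the dilation. Sections 4 and 5 contain the primal and the dual conditions. Section 6 works in the image space, and Section 7 discusses the scope of the results.

## 2 Preliminaries

All reference points are translated to the origin, $\mathbb B$ is the closed unit ball, and $q\ge1$ is fixed.

**Definition 2.1.** Let $0\in S\subset X$ and $u\in X$. Below, $r_k\downarrow0$ and $w_k\to w$.

1. The *contingent cone* $T(S)$ consists of all $w$ with $r_kw_k\in S$ for some such sequences.
2. The *second-order contingent set* $T^2(S,u)$ is defined likewise by $r_ku+\frac12r_k^2w_k\in S$.
3. The *asymptotic cone* $\widetilde T^2(S,u)$ is defined by $r_ku+r_ks_kw_k\in S$, where $s_k\downarrow0$ and $r_k/s_k\to0$.
4. The *asymptotic adjacent cone* $\widetilde K^2(S,u)$ consists of all $w$ for which such $w_k$ exist for every choice of $(r_k,s_k)$ as in 3.

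The set $S$ is *asymptotically derivable* in the direction $u$ if the last two cones agree.

**Remark 2.1.** In finite dimensions,
$$\widetilde K^2(S,u)\subset T(T(S)-u)\subset\widetilde T^2(S,u)\qquad(u\in T(S)).$$
For the first inclusion, take $s_k\downarrow0$. Choose $r_k\le s_k/k$ so small that $(S/r_k)\cap(u+\mathbb B)$ lies within $s_k/k$ of $T(S)$. For the second, given $u+s_kw_k\in T(S)$, choose $r_k\le s_k/k$ such that $S/r_k$ has a point within $s_k/k$ of $u+s_kw_k$. Hence, under asymptotic derivability, the asymptotic cone is determined by $T(S)$.

A *weight* is a self-adjoint operator $A$ on $X$ whose eigenvalues are at least $1$. Put $X_\alpha=\ker(A-\alpha I)$, let $\Pi_\alpha$ be the orthogonal projection onto $X_\alpha$, and write $\Pi=\Pi_1$. Then $t^A=\sum_\alpha t^\alpha\Pi_\alpha$, and

$$\|t^Aw\|\le t\|w\|\quad(0<t\le1),\qquad t^{-1}t^A\to\Pi\quad(t\downarrow0).\tag{1}$$

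**Definition 2.2.** The *weighted tangent cone* $T^A(S)$ consists of all $w$ for which there are $t_k\downarrow0$ and $w_k\to w$ with $t_k^Aw_k\in S$. The *weighted derivative* of order $q$ of a map $H:X\rightrightarrows Y$ with $0\in H(0)$ is
$$D^AH(w)=\{y\mid \exists\,t_k\downarrow0,\ (w_k,y_k)\to(w,y):\ t_k^qy_k\in H(t_k^Aw_k)\}.$$

We fix a polynomially bounded o-minimal structure containing all real power functions, and call its definable objects *tame*. Miller's structure $\mathbb R_{\rm an}^{\mathbb R}$ is one such structure; it contains all semialgebraic and globally subanalytic sets. We use the following facts [7, 14].

- **(T1)** Tameness is preserved by first-order definitions. A tame real function on $(0,t_0)$ is monotone near $0$.
- **(T2)** A positive tame function on $(0,t_0)$ is asymptotic to $ct^\alpha$ as $t\downarrow0$, for some $c>0$ and $\alpha\in\mathbb R$. In a tame family of such functions, only finitely many exponents occur.

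Applying (T1) to distance functions shows that the upper and lower limits of a tame family of sets agree as $t\downarrow0$.

**Definition 2.3.** A map $H:X\rightrightarrows Y$ with $0\in H(0)$ is *$q$-admissible* if the following hold on a closed ball $U$ about $0$.

- **(H1)** The values are nonempty, the graph over $U$ is closed, and for some $L\ge0$ and all $x,x'\in U$, $\lambda\in[0,1]$,
$$(1-\lambda)H(x)+\lambda H(x')\subset H((1-\lambda)x+\lambda x')+L\lambda(1-\lambda)\|x-x'\|^q\,\mathbb B.\tag{2}$$
- **(H2)** $H=\widetilde H+r$, where $\widetilde H$ has a tame graph and $r$ is single-valued with $r(0)=0$ and $r(x)=o(\|x\|^q)$.

Inclusion (2) is a form of Rolewicz's paraconvexity [20]. Products of $q$-admissible maps are $q$-admissible.

**Lemma 2.1.** *Let $A$ be a weight and let $0\in H(0)$.*

*(i) $D^AH$ has a closed graph containing $(0,0)$, and $D^AH(s^Aw)=s^qD^AH(w)$ for $s>0$.*

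*(ii) If $H$ is $q$-admissible and $y\in D^AH(w)$, there are $(w_t,y_t)\to(w,y)$ with $t^qy_t\in H(t^Aw_t)$ for all small $t>0$.*

*(iii) If $H$ is $q$-admissible, then $D^AH$ satisfies (2) on $X$, with $\|\Pi(x-x')\|$ in place of $\|x-x'\|$.*

*(iv) If the spectrum of $A$ lies in $[1,q]$ and $H(x)=x-S$, then $0\in D^AH(w)$ if and only if $w\in T^A(S)$.*

*Proof.* The graph is an upper limit of sets containing $(0,0)$, and replacing $t_k$ by $t_k/s$ gives the homogeneity. This proves (i).

By (1), $r(t^Aw)=o(t^q)$ uniformly for bounded $w$. We may therefore replace $H$ by $\widetilde H$ in (ii), and then (T1) applies.

For (iii), apply (2) to two families given by (ii), divide by $t^q$, and use (1).

For (iv), if $t_k^Aw_k-t_k^qy_k\in S$ and $y_k\to0$, then $w_k-t_k^qt_k^{-A}y_k\to w$. The converse follows by taking $y_k=0$. $\square$

## 3 Optimality Notions and Adapted Weights

Let $0$ be feasible for $(P)$ and let $0\in F(0)$. We introduce the profile maps, their product and the *residual*:
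$$H_0=F+C,\quad H_i=G_i+D_i,\quad H=H_0\times\dots\times H_m,\quad \rho(x)=\operatorname{dist}(0,H(x)).$$

**Definition 3.1.** The pair $(0,0)$ is a *local minimizer* if $F(x)\cap(-C)\subset\{0\}$ for all feasible $x$ near $0$. For solid $C$, it is a *local weak minimizer* if $F(x)\cap(-\operatorname{int}C)=\emptyset$ for those $x$. It is an *essential minimizer of order $q$* if
$$\kappa:=\liminf_{x\to0,\ x\ne0}\frac{\rho(x)}{\|x\|^q}>0.$$

The last notion extends the essential local minimizers of second order used in [1]. It implies $\operatorname{dist}(0,F(x)+C)\ge c\|x\|^q$ for feasible $x$ near $0$, with some $c>0$. The pair is then a local minimizer as soon as $0$ is a minimal point of $F(0)$.

**Example 3.1.** The following maps are admissible when their value at $0$ contains $0$.

1. For every $q$: a map $\Gamma$ with a closed convex tame graph and $0\in\operatorname{int}\operatorname{dom}\Gamma$.
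2. For $q=2$: a sum $h+\Gamma$, with $h$ of class $C^2$ and $\Gamma$ as in 1. This includes smooth problems over power cones, copositive cones and cones of nonnegative polynomials.
3. For $q=2$: the map $x\mapsto\max_{\tau\in T}g(x,\tau)+\mathbb R_+$, with $g$ analytic and $T$ compact and subanalytic. Nothing is assumed about the active indices.

Proposition 3.1 and Theorems 4.1–4.3 involve only the maps $H_i$, so they apply to any finite family of maps with $0\in H_i(0)$. The dilation comes from the following lemma.

**Lemma 3.1.** *Let $(E_t)_{0<t<t_0}$ be a tame family of subsets of $X$, increasing in $t$, with $ct^q\mathbb B\subset E_t\subset t\mathbb B$ for some $c>0$. Then there is a weight $A$ with spectrum in $[1,q]$ such that the sets $t^{-A}E_t$ are uniformly bounded for small $t$ and their limit $E$ spans $X$.*

*Proof.* Consider the norms
$$p_t(\ell)=\sup\{|\langle\ell,x\rangle|\mid x\in E_t\}.$$
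By (T2), for $\ell\ne0$ we have $p_t(\ell)\sim c(\ell)t^{\alpha(\ell)}$ with $c(\ell)>0$. The assumed inclusions give $1\le\alpha(\ell)\le q$.

The sets $V_\beta=\{\ell\mid p_t(\ell)=O(t^\beta)\}$ are nested subspaces, and distinct values of $\alpha(\cdot)$ give distinct subspaces. Hence $\alpha(\cdot)$ takes finitely many values $\alpha_1<\dots<\alpha_k$. Let $A$ act as $\alpha_j$ on the orthogonal complement of $V_{\alpha_{j+1}}$ in $V_{\alpha_j}$, where $V_{\alpha_{k+1}}:=\{0\}$.

An eigenvector $\ell$ of $A$ has eigenvalue exactly $\alpha(\ell)$. Therefore
$$\sup\{|\langle\ell,w\rangle|\mid w\in t^{-A}E_t\}=t^{-\alpha(\ell)}p_t(\ell)\to c(\ell)\in(0,\infty).$$
This proves uniform boundedness. It also shows that no eigenvector of $A$ is orthogonal to $E$.

Suppose that $t_k^{-A}x_k\to w$ with $x_k\in E_{t_k}$. Since $x_k\in E_{2t_k}$, we obtain $2^{-A}w\in E$. Thus $2^{-A}E\subset E$, and $E^\perp$ is invariant under the self-adjoint operator $2^{-A}$. If $E^\perp$ were nonzero, it would contain an eigenvector of $A$, which is impossible. $\square$

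**Proposition 3.1.** *If the maps $H_i$ are $q$-admissible, there is a weight $A$ with spectrum in $[1,q]$ that has the following properties.*

- **(A1)** *For each $M>0$ there is $M'$ such that, for small $t$, the inequalities $\|x\|\le Mt$ and $\rho(x)\le Mt^q$ imply $\|t^{-A}x\|\le M'$.*
- **(A2)** *There are $w_0\in X$ and $\delta,M_0>0$ such that $\rho(t^Aw)\le M_0t^q$ for all $w\in w_0+\delta\mathbb B$ and all small $t$.*

We call such a weight *adapted*.

*Proof.* Inclusion (2) for $H$ gives
$$\rho((1-\lambda)x+\lambda x')\le(1-\lambda)\rho(x)+\lambda\rho(x')+L\lambda(1-\lambda)\|x-x'\|^q.\tag{3}$$
Applying (3) $n$ times, we find for every simplex $\Delta\subset U$ that
$$\sup_\Delta\rho\le\max_{\text{vertices of }\Delta}\rho+nL(\operatorname{diam}\Delta)^q.\tag{4}$$
In particular, $\rho$ is bounded near $0$. Since $\rho(0)=0$, (3) then gives $\rho(x)=O(\|x\|)$.

Put $\widetilde\rho(x)=\operatorname{dist}(0,\widetilde H(x))$, so that $\widetilde\rho-\rho=o(\|x\|^q)$. For small $t$, the sets
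$$E_t=\{x\in t\mathbb B\mid\widetilde\rho(x)\le t^q\}$$
satisfy the assumptions of Lemma 3.1. Let $A$ and $E$ be given by that lemma.

A point $x$ as in (A1) belongs to $E_{(M+1)t}$ for small $t$. This proves (A1).

For (A2), choose a basis $e_1,\dots,e_n$ of $X$ contained in $E$. Since $E$ is also the lower limit, there are $e_{j,t}\in t^{-A}E_t$ with $e_{j,t}\to e_j$. For small $t$, the simplices
$$\Delta_t=\operatorname{conv}\{0,e_{1,t},\dots,e_{n,t}\}$$
contain a fixed ball. The vertices of $t^A\Delta_t$ lie in $t\mathbb B$ and satisfy $\rho\le2t^q$. By (4), $\rho\le(2+nL2^q)t^q$ on $t^A\Delta_t$. $\square$

Adding a single-valued term $O(\|x\|^q)$ to $H$ does not affect (A1) or (A2). In Example 3.1(2), an adapted weight can therefore be found from the linearized, convex problem.

## 4 Optimality Conditions by the Dubovitskii–Milyutin Approach

For a weight $A$, put
$$\mathcal D(w)=D^AH_0(w)\times\dots\times D^AH_m(w),\qquad Z_i=\{w\mid0\in D^AH_i(w)\}.$$
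For $(P)$, the values of these derivatives are stable under addition of $C$ and $D_i$, respectively. Thus the $Z_i$ are the weak inverse images of $-C$ and $-D_i$, analogous to the sets used in [12]. The *weighted Dubovitskii–Milyutin condition* is

$$Z_0\cap Z_1\cap\dots\cap Z_m=\{0\}.\tag{5}$$

For $x\ne0$, let $|x|_A$ be the unique $t>0$ with $\|t^{-A}x\|=1$. Near $0$ we have $\|x\|\le|x|_A$, and $|x|_A\to0$ as $x\to0$.

Sufficiency needs no admissibility.

**Theorem 4.1.** *If (5) holds for some weight $A$, there is $c>0$ such that $\rho(x)\ge c|x|_A^q\ge c\|x\|^q$ for all small $x\ne0$.*

*Proof.* Otherwise there are $x_k\to0$ with $\rho(x_k)=o(t_k^q)$, where $t_k=|x_k|_A$. A subsequence of the unit vectors $t_k^{-A}x_k$ converges, and its limit belongs to every $Z_i$. $\square$

The converse rests on the following product rule. It identifies the derivative of the combined data, which the direct approach uses, with the product of the separate derivatives.

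**Theorem 4.2.** *Let the maps $H_i$ be $q$-admissible and let $A$ be adapted. Then:*

*(i) $D^AH(w)=\mathcal D(w)$ for every $w\in X$.*

*(ii) For each $M$, the set of all $w$ with $\|\Pi w\|\le M$ and $\mathcal D(w)\cap M\mathbb B\ne\emptyset$ is bounded. Moreover, $\bigcap_iZ_i\cap\ker\Pi=\{0\}$.*

*(iii) $\kappa=\inf\{\|y\|\mid y\in\mathcal D(w),\ \|\Pi w\|=1\}$, where $\inf\emptyset=+\infty$.*

*Proof.* (i) The inclusion $D^AH(w)\subset\mathcal D(w)$ is immediate. For the converse we adapt the interior-point argument for limits of convex intersections (cf. [19, Theorem 4.32]).

Let $y=(y_0,\dots,y_m)\in\mathcal D(w)$ and $\lambda\in(0,1)$. Put $w^\lambda=(1-\lambda)w+\lambda w_0$, with $w_0$ from (A2). Fix $i$. Lemma 2.1(ii) gives $(w_t,z_t)\to(w,y_i)$ with $t^qz_t\in H_i(t^Aw_t)$. Define
$$b_t=w_0+\frac{1-\lambda}{\lambda}(w-w_t).$$
Then $b_t\to w_0$ and $(1-\lambda)w_t+\lambda b_t=w^\lambda$.

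By (A2), for small $t$ there is $v_t$ with $\|v_t\|\le M_0$ and $t^qv_t\in H_i(t^Ab_t)$. From (2) and (1),
$$(1-\lambda)z_t+\lambda v_t\in t^{-q}H_i(t^Aw^\lambda)+L\lambda\|w_t-b_t\|^q\,\mathbb B.$$
Consequently,
$$\limsup_{t\downarrow0}\operatorname{dist}\big(y_i,\,t^{-q}H_i(t^Aw^\lambda)\big)\le\lambda\big(\|y_i\|+M_0+L\|w-w_0\|^q\big).$$

The curve $t^Aw^\lambda$ is the same for all $i$. Hence $D^AH(w^\lambda)$ contains a point within $O(\lambda)$ of $y$. Letting $\lambda\downarrow0$ and using the closedness of the graph, we obtain $y\in D^AH(w)$.

(ii) By (i), for $y\in\mathcal D(w)$ there are $t_k\downarrow0$ and $x_k$ with
$$t_k^{-A}x_k\to w,\qquad \|x_k\|/t_k\to\|\Pi w\|,\qquad\limsup_k\rho(x_k)/t_k^q\le\|y\|.\tag{6}$$
Boundedness follows from (A1), applied with $M+1$. The set $\bigcap_iZ_i\cap\ker\Pi$ is therefore bounded. It is also invariant under all $s^A$, so it equals $\{0\}$.

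(iii) By (6), $\kappa$ is at most the infimum. Conversely, suppose that $\kappa<\infty$. Choose $x_k\to0$ realizing $\kappa$, and put $t_k=\|x_k\|$. Choose $y_k$ with $t_k^qy_k\in H(x_k)$ and $\|y_k\|\to\kappa$. By (A1), a subsequence of $(t_k^{-A}x_k,y_k)$ converges to some $(w,y)$. Then $y\in\mathcal D(w)$ and $\|y\|=\kappa$, and (1) gives $\|\Pi w\|=1$. $\square$

**Theorem 4.3.** *Let the maps $H_i$ be $q$-admissible. The following are equivalent.*

*(a) $(0,0)$ is an essential minimizer of order $q$, that is, $\kappa>0$.*

*(b) Condition (5) holds for every adapted weight.*

*(c) Condition (5) holds for some weight with spectrum in $[1,q]$.*

*Proof.* Let $A$ be adapted and suppose that $0\ne w\in\bigcap_iZ_i$. By Theorem 4.2(ii), $\Pi w\ne0$. After replacing $w$ by a suitable $s^Aw$, we have $\|\Pi w\|=1$, and Theorem 4.2(iii) gives $\kappa=0$. Thus (a) implies (b). Proposition 3.1 shows that (b) implies (c), and Theorem 4.1 that (c) implies (a). $\square$

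In the following examples, all maps are scalar and all cones are $\mathbb R_+$.

**Example 4.1 (the usual derivatives cannot decide).** Let $q=2$, $c>0$, and
$$F(x)=c|x_2|^{4/3}-x_1^2,\qquad G(x)=|x_1|^{3/2}-x_2.$$
The contingent cone to $\operatorname{epi}F$ is the upper half-space. In a direction $(u,0)$, the asymptotic cone is again the upper half-space, by Remark 2.1 and $F(x)\ge-\|x\|^2$. The second-order contingent set is $\{(w,v)\mid v\ge-2u_1^2\}$ if $u_2=0$, and is empty otherwise. In a direction $(u,v)$ with $v>0$, both sets are the whole space. None of these objects depends on $c$.

For $A=\operatorname{diag}(1,3/2)$, however, $Z_0=\{F\le0\}$ and $Z_1=\{G\le0\}$. If $c>1$, then (5) holds and the origin is an essential minimizer of order two. If $c<1$, then $F<0$ along the feasible curve $(t,t^{3/2})$.

**Example 4.2 ($n$ scales can be needed).** Let $1=\alpha_1<\dots<\alpha_n<q$, and take the convex data
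$$F(x)=|x_n|^{q/\alpha_n},\qquad G_j(x)=|x_j|^{\alpha_{j+1}/\alpha_j}-x_{j+1}\quad(j<n).$$
The weight $\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ has zero sets $\{F\le0\}$ and $\{G_j\le0\}$, so it satisfies (5). We claim that *every* weight $A$ satisfying (5) has the eigenvalues $\alpha_1,\dots,\alpha_n$.

Put $\gamma_j(t)=\sum_{i\le j}t^{\alpha_i}e_i$. Since $\rho(\gamma_n(t))=t^q$, Theorem 4.1 gives $|\gamma_n(t)|_A=O(t)$. Hence $t^{-A}\gamma_n(2^{-k}t)$ is bounded for $k=0,\dots,n-1$. Inverting a Vandermonde matrix shows that each $t^{\alpha_j}t^{-A}e_j$ is bounded. It therefore converges to $b_j=\Pi_{\alpha_j}e_j$, and $b_1\ne0$ by (1).

Suppose that $b_{j+1}=0$. Then $t^{-A}\gamma_j(t)$ and $t^{-A}\gamma_{j+1}(t)$ have the same limit $b_1+\dots+b_j\ne0$. Each of the inequalities $F\le0$ and $G_i\le0$ holds along at least one of these two curves. This contradicts (5).

For $q=2$, the test thus needs $n-1$ scales strictly between $t$ and $t^2$.

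**Example 4.3 (both hypotheses are needed).** Let $1<a\le2$, $q>a$, and
$$F(x)=|x_1|^a+|x_1|^q-x_2,\qquad G(x)=x_2-|x_1|^a.$$
These data are tame and paraconvex of order $a$. We have $\kappa>0$, because $|x_1|^q\le2\rho(x)$ and $|x_2|\le|x_1|^a+\rho(x)$.

Let $A$ be any weight, and put $\gamma(s)=(s,s^a)$ and $t=|\gamma(s)|_A$. By (T1), $t$ increases with $s$ near $0$, so $\|t^{-A}\gamma(s/2)\|\le1$. Since
$$\gamma(s)-2\gamma(s/2)=(1-2^{1-a})s^ae_2,$$
the vectors $t^{-A}s^ae_2$ are bounded, and $t^{-A}s^qe_2\to0$. Now $G(\gamma(s))=0=F(\gamma(s)+s^qe_2)$. Every cluster point of $t^{-A}\gamma(s)$ is therefore a unit vector in $Z_0\cap Z_1$, and (5) fails.

For tameness, take $X=\mathbb R$, $q=2$, and let $F$ and $G$ be the $C^{1,1}$ functions $x^2(1\pm\sin\log|x|)$. Then (H1) holds and $\rho(x)\ge x^2$. Each function has positive zeros tending to $0$, so $1\in Z_0\cap Z_1$ for every weight.

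## 5 Lagrange Multiplier Rules

We first reduce weighted intersections to ordinary convex cones. For a cone $K\subset X_\alpha$, we write $K^*$ for its positive dual cone within $X_\alpha$.

**Lemma 5.1.** *Let $W_0,\dots,W_m\subset X$ be closed convex sets that contain $0$ and are invariant under $s^A$ for all $s>0$. Then each $W_i\cap X_\alpha$ is a convex cone. Moreover, $\bigcap_iW_i=\{0\}$ if and only if*
$$\sum_i(W_i\cap X_\alpha)^*=X_\alpha\quad\text{for every eigenvalue }\alpha\text{ of }A.$$

*Proof.* On $X_\alpha$ the map $s^A$ is multiplication by $s^\alpha$, which gives the first assertion.

Let $0\ne w\in\bigcap_iW_i$, and let $\alpha$ be the largest eigenvalue with $\Pi_\alpha w\ne0$. By convexity, $s^{-\alpha}s^Aw\in\bigcap_iW_i$ for $s\ge1$. Letting $s\to\infty$ gives $\Pi_\alpha w\in\bigcap_iW_i$. So the intersection is trivial exactly when it is trivial in each $X_\alpha$.

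By duality, the latter means that the sum of the dual cones is dense in $X_\alpha$. A dense convex subset of $X_\alpha$ equals $X_\alpha$. $\square$

By Lemma 2.1, the sets $Z_i\cap\ker\Pi$ satisfy these assumptions. Hence $\bigcap_iZ_i\cap\ker\Pi=\{0\}$ is equivalent to

$$\sum_{i=0}^m(Z_i\cap X_\alpha)^*=X_\alpha\quad\text{for every eigenvalue }\alpha>1.\tag{7}$$

Let $\mathcal M=C^*\times D_1^*\times\dots\times D_m^*$. For $u\in X_1$ and $y^*\in\mathcal M$, define
$$R(u)=\bigcup_{\Pi w=u}\mathcal D(w),\qquad \Lambda(y^*,u)=\inf_{y\in R(u)}\ \sum_{i=0}^m\langle y_i^*,y_i\rangle.$$
The set $R(u)$ is convex by Lemma 2.1(iii). It is stable under addition of $C\times D_1\times\dots\times D_m$. If it is nonempty, every linear functional bounded below on it therefore belongs to $\mathcal M$.

**Theorem 5.1.** *Let the maps $H_i$ be $q$-admissible. Then $(0,0)$ is an essential minimizer of order $q$ if and only if some weight with spectrum in $[1,q]$ satisfies (7) and*

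$$\text{for every unit }u\in X_1\text{ there is }y^*\in\mathcal M\text{ with }\Lambda(y^*,u)>0.\tag{8}$$

*For an adapted weight, (7) always holds, (8) is equivalent to $\kappa>0$, and*
$$\kappa=\inf_{u\in X_1,\ \|u\|=1}\ \ \max_{y^*\in\mathcal M,\ \|y^*\|\le1}\Lambda(y^*,u).$$

*Proof.* Assume (7) and (8). By (8) and homogeneity, every $w\in\bigcap_iZ_i$ satisfies $\Pi w=0$. Then $w=0$ by (7), and Theorem 4.1 gives $\kappa>0$.

Now let $A$ be adapted. Theorem 4.2(ii) gives (7) and shows that $R(u)$ is closed. If $R(u)\ne\emptyset$, let $y$ be its point of least norm. The inner maximum equals $\|y\|$; it is attained at $y/\|y\|$, or at $0$ if $y=0$. If $R(u)=\emptyset$, the maximum is $+\infty$. The formula for $\kappa$ now follows from Theorem 4.2(iii), and it yields (8) when $\kappa>0$. $\square$

The matching necessary condition is of Fritz John type. Its proof is a variant of the open mapping argument for paraconvex maps (cf. [10]).

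**Theorem 5.2.** *Let the maps $H_i$ be $q$-admissible and let $A$ be adapted. Suppose that $(0,0)$ is a local minimizer, or that $C$ is solid and $(0,0)$ is a local weak minimizer. Then for every $u\in X_1$ there is $y^*\in\mathcal M\setminus\{0\}$ with $\Lambda(y^*,u)\ge0$.*

*Proof.* Choose a unit vector $e\in C$, with $e\in\operatorname{int}C$ in the second case. Minimality gives
$$(-\varepsilon e,0,\dots,0)\notin H(x)\quad\text{for all }\varepsilon>0\text{ and all }x\text{ near }0.\tag{9}$$

If $R(u)=\emptyset$, any nonzero $y^*\in\mathcal M$ will do. Otherwise, by separation, it suffices to show that $0\notin\operatorname{int}R(u)$.

Assume the contrary. Choose $\delta>0$ and finitely many $y^j\in R(u)$ whose convex hull contains $4\delta\mathbb B$. Choose $\eta>0$ with $L(2\eta)^q\le\delta$, where $L$ is the constant in (2) for $H$. Put $V=tu+\eta t\mathbb B$. By Theorem 4.2(i), Lemma 2.1(ii) and (1), for small $t$ there are
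$$x^j\in V,\qquad h^j\in H(x^j),\qquad\|h^j-t^qy^j\|\le\delta t^q.$$

Fix such a $t$, small enough that $V\subset U$ and (9) holds on $V$. The set $H(V)$ is closed and does not contain $b=(-\delta t^qe,0,\dots,0)$. Let $h\in H(x)$, with $x\in V$, be a point of $H(V)$ nearest to $b$. Put $d=\|h-b\|>0$ and $\nu=(h-b)/d$.

Some $j$ satisfies $\langle\nu,y^j\rangle\le-4\delta$. For this $j$,
$$\langle\nu,h^j-h\rangle=\langle\nu,h^j-b\rangle-d\le-2\delta t^q.$$
By (2), as $\lambda\downarrow0$,
$$\begin{aligned}\operatorname{dist}\big(b,H((1-\lambda)x+\lambda x^j)\big)&\le\|h-b+\lambda(h^j-h)\|+L\lambda(2\eta t)^q\\&\le d-\lambda\delta t^q+o(\lambda).\end{aligned}$$
Since $V$ is convex, this contradicts the choice of $h$. $\square$

For convex sets, no order has to be prescribed in advance.

**Corollary 5.1.** *Let $S_0,\dots,S_m\subset X$ be closed convex tame sets containing $0$. The following are equivalent.*

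*(a) $\bigcap_iS_i=\{0\}$.*

*(b) $\bigcap_iT^A(S_i)=\{0\}$ for some weight $A$.*

*(c) For some weight $A$, one has $\sum_i(T^A(S_i)\cap X_\alpha)^*=X_\alpha$ for every eigenvalue $\alpha$.*

*In this case there is a least $q$ such that $\max_i\operatorname{dist}(x,S_i)\ge c\|x\|^q$ near $0$ for some $c>0$. It equals the minimum of $\lambda_{\max}(A)/\lambda_{\min}(A)$ over the weights in (b).*

*Proof.* The maps $H_i(x)=x-S_i$ are admissible of every order, with $L=0$. Lemmas 2.1 and 5.1 show that (b) and (c) are equivalent.

Under (a), (T2) gives $\min_{\|x\|=t}\rho(x)\sim ct^{q_*}$ for some $c>0$ and $q_*\ge1$. This $q_*$ is the least order. Theorem 4.3 and Lemma 2.1(iv) give (b) with spectrum in $[1,q_*]$.

Conversely, let $A$ satisfy (b). Dividing $A$ by $\lambda_{\min}(A)$ does not change the sets $T^A(S_i)$. Theorem 4.1 and Lemma 2.1(iv) then give the estimate with $q=\lambda_{\max}(A)/\lambda_{\min}(A)$. Thus $0$ is isolated in the convex set $\bigcap_iS_i$. This proves (a) and $q\ge q_*$. $\square$

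## 6 Optimality Conditions in the Image Space

For single-valued $C^2$ data, the residual is $\operatorname{dist}(\Phi(x),K)$, where
$$\Phi=(F,\ G_1-G_1(0),\ \dots,\ G_m-G_m(0)),\qquad K=(-C)\times\prod_i(-D_i-G_i(0)).$$
A weight on the image space separates the derivatives of $\Phi$ from the curvature of $K$.

For a weight $B$ on a Euclidean space $W$, the projections $\Pi_\alpha$ now refer to $B$. We define the *weighted second-order tangent set*
$$K^B(d)=\{z\in T^B(K)\mid\Pi_1z=d\}.$$
We denote the support function by $\sigma$, with $\sigma(\mu,\emptyset)=-\infty$.

**Theorem 6.1.** *Let $K\subset W$ be a closed convex tame set containing $0$, and let $N\subset W$ be a subspace. There is a weight $B$ with spectrum in $[1,2]$ such that, for every $C^2$ map $\Phi:X\to W$ with $\Phi(0)=0$ and $\Phi'(0)X=N$, the following are equivalent.*

*(a) $\operatorname{dist}(\Phi(x),K)\ge c\|x\|^2$ near $0$ for some $c>0$.*

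*(b) For every $u\ne0$ there is $\mu\in T^B(N)^\perp$ with*
$$\langle\Pi_2\mu,\Phi''(0)(u,u)\rangle-2\sigma\big(\mu,K^B(\Phi'(0)u)\big)>0.$$

*The eigenvalues of $B$ belong to a finite set that depends only on $K$.*

*Proof.* Let $B$ be the weight constructed in Proposition 3.1 for $q=2$ and the maps $H_0(y)=y-K$ and $H_1(y)=y-N$ on $W$. Its eigenvalues are exponents of the functions $p_t(\ell)$ from Lemma 3.1. These functions form a tame family in $(\ell,N)$, so the last assertion follows from (T2).

By Lemma 2.1, $T^B(K)$ and $T^B(N)$ are closed and convex. The latter is stable under real scalars and is therefore a subspace. Put $J=\Phi'(0)$ and $h(u)=\frac12\Phi''(0)(u,u)$. We claim that (a) fails if and only if, for some $u\ne0$,

$$K^B(Ju)\cap\big(\Pi_2h(u)+T^B(N)\big)\ne\emptyset.\tag{10}$$

Both directions use the fact that $t^2t^{-B}\to\Pi_2$ as $t\downarrow0$.

Suppose that (a) fails. Then there are $x_k=t_ku_k$ with $t_k\downarrow0$ and $u_k\to u$, $\|u\|=1$, and points $z_k\in K$ with
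$$z_k=Jx_k+t_k^2h(u)+o(t_k^2).$$
By (A1), a subsequence of $t_k^{-B}Jx_k$ converges to some $v\in T^B(N)$. By (1), $\Pi_1v=Ju$. Hence $t_k^{-B}z_k\to v+\Pi_2h(u)$, and this point lies in the intersection (10).

Conversely, let $z=v+\Pi_2h(u)$ lie in that intersection, with $v\in T^B(N)$. Choose $t_k\downarrow0$ and $z_k\to z$ with $t_k^Bz_k\in K$. The points $z_k-t_k^2t_k^{-B}h(u)$ converge to $v$, which shows that $-h(u)\in D^BH_0(v)$. Also $0\in D^BH_1(v)$.

Theorem 4.2(i) now supplies $s_k\downarrow0$ and $v_k\to v$ with
$$\operatorname{dist}(s_k^Bv_k+s_k^2h(u),K)=o(s_k^2),\qquad\operatorname{dist}(s_k^Bv_k,N)=o(s_k^2).$$
Let $y_k$ be the projection of $s_k^Bv_k$ onto $N$. Then $y_k/s_k\to\Pi_1v=Ju$. Using a linear right inverse of $J:X\to N$, choose $x_k=s_ku+o(s_k)$ with $Jx_k=y_k$. Taylor's formula gives $\operatorname{dist}(\Phi(x_k),K)=o(s_k^2)$, so (a) fails. This proves the claim.

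The inequality in (b) excludes (10), so (b) implies (a).

Finally, assume (a) and let $u\ne0$. If $K^B(Ju)=\emptyset$, take $\mu=0$. Otherwise the two sets in (10) are nonempty, closed, convex and disjoint. A common direction of recession belongs to
$$T^B(K)\cap\ker\Pi_1\cap T^B(N),$$
which is $\{0\}$ by Theorem 4.2(ii). Disjoint closed convex sets without a common nonzero direction of recession can be strongly separated [18, Corollary 11.4.1]. The separating functional is bounded on one side on $\Pi_2h(u)+T^B(N)$, so it vanishes on $T^B(N)$. This gives (b). $\square$

Condition (b) has the form of the classical condition with a curvature term [2, 6, 11]. Here $2K^B(\Phi'(0)u)$ replaces the second-order tangent set, and $\mu\perp T^B(N)$ replaces stationarity of the Lagrangian.

## 7 Concluding Remarks

For finite-dimensional tame paraconvex problems, the results above answer the questions of [12] on higher-order sufficient conditions, equality constraints and non-solid cones. One dilation, with at most $\dim X$ exponents, makes the Dubovitskii–Milyutin test exact.

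The equivalences concern growth of the residual. For local minimizers without such growth, we obtain only the necessary condition of Theorem 5.2, in which the objective multiplier may vanish. Example 4.3 with $a=2$ and $q=4$ shows that linear dilations do not suffice beyond order two for general smooth nonconvex data. We have not treated infinite-dimensional spaces, sets such as the exponential cone that are not tame in our sense, or the cost of computing an adapted weight.
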